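# A Short Proof of the Convergence Rates of the Heavy Ball and Nesterov Methods in Training Over-Parameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is a standard ingredient of neural network training, most often in the form of the heavy ball (HB) method or Nesterov's accelerated gradient (NAG) method. Liu et al. [2024] gave linear convergence rates for the high-resolution differential equations of both methods on a wide two-layer ReLU network. We give one short, self-contained proof of their two theorems. With the Jacobian frozen at initialization, the residual and the weight velocity split into damped oscillators, each with an energy that decays at an exact rate. The sum of these energies still decays when the Jacobian is perturbed, and it bounds both the loss and the movement of the weights. The argument gives larger exponents, lowers the width from order $n^6$ to order $n^4$ for $n$ samples, and remains valid when neurons change their activation. A change of sign in the energy gives a lower bound for HB, which separates the two methods on sufficiently wide networks.

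## 1 Introduction

Neural networks are usually trained by first-order methods with momentum. The two classical schemes are HB [Polyak, 1964] and NAG [Nesterov, 1983]. As the step size vanishes, they lead to the same ordinary differential equation (ODE). The high-resolution ODEs of Shi et al. [2022] tell them apart by a gradient correction term that appears only in NAG.

Liu et al. [2024] studied these ODEs for an over-parameterized two-layer ReLU network. Let $\lambda_0$ be the least eigenvalue of the neural tangent kernel (NTK), and put $\gamma=\sqrt{\lambda_0/2}$. Their main theorems bound the loss by $O(e^{-(2-\sqrt2)\gamma t})$ for HB and by $O(e^{-\rho^*_{NAG}\gamma t})$ for NAG, where $2-\sqrt2<\rho^*_{NAG}<0.62$.

Their proof starts from a second-order equation for the residual. For each method, it constructs a Lyapunov function, applies Young's inequality with a free parameter, and solves a max–min problem to find the rate. A further integration for each method bounds the motion of every neuron. Imported kernel estimates complete the argument.

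We work instead with a first-order system for the residual and the weight velocity. This has three consequences.

- **A single short proof.** One identity for a damped oscillator gives both rates, with no parameter to optimize. The energy contains the weight velocity, so the bound on the weights takes one line. The probabilistic part uses only Markov's inequality.
- **Activation changes are covered.** The earlier Lyapunov functions contain the current kernel and the derivative of the residual. Both can jump when a neuron switches, and these jumps are not estimated there. Our energy is absolutely continuous.
- **Stronger conclusions.** The exponents become $(2-\varepsilon)\gamma$ for HB and $(2-\varepsilon)\gamma+\sqrt s\,\lambda_0$ for NAG, where $s$ is the step-size parameter. We also show that the exponent of HB is at most $(2+\varepsilon)\gamma$.

## 2 Related Works

### 2.1 Momentum methods

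The analysis of momentum on a quadratic, one eigenvalue at a time, goes back to Polyak [1964]. For the effect of Hessian-driven damping, see Attouch et al. [2022] and Shi et al. [2022]. The oscillator energy with a position–velocity cross term is classical, as is the stability of a quadratic Lyapunov function under small perturbations. Our lower bound uses an indefinite quadratic form in the manner of Chetaev's instability theorem.

For non-convex objectives with a Polyak–Łojasiewicz inequality, Kassing and Weissmann [2024] and Feng and Yuan [2026] obtain sharp local rates by separating tangent and normal directions. They require at least a $C^2$ objective, which excludes the ReLU loss.

### 2.2 Neural Tangent Kernel

The NTK was introduced by Jacot et al. [2018]. Du et al. [2019] proved convergence of gradient flow by a first-exit argument, which we also use. Bu et al. [2021] treated the low-resolution momentum ODE through the second-order residual equation, and Liu et al. [2024] extended that approach to high resolution. Table 1 compares these results with ours. Buskulic et al. [2025] study inertial training with Hessian damping, for smooth activations and different damping parameters.

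| | ODE | HB exponent | NAG exponent | Order of the width |
|---|---|---|---|---|
| Bu et al. [2021] | low resolution | $1$ | $1$ | $n^6/(p^3\lambda_0^4)$ |
| Liu et al. [2024] | high resolution | $2-\sqrt2$ | $\rho^*_{NAG}<0.62$ | $n^6/(p^3\lambda_0^4)$ |
| This work | both | $2-\varepsilon$ | $2-\varepsilon+4\alpha$ | $n^4/(\varepsilon^6p^3\lambda_0^4)$ |

*Table 1: Guaranteed exponents in units of $\gamma$, for bounded labels and failure probability $p$. Here $\alpha=\sqrt{2\lambda_0s}/4$ and $0<\varepsilon\le1$.*

We borrow two further ideas. Wang et al. [2021] and Liu et al. [2022] analyze discrete HB and NAG as perturbations of the linear dynamics at initialization. Allen-Zhu et al. [2019] and Oymak and Soltanolkotabi [2020] count activation changes from the total displacement of the weights. A width of order $n^4$ was already known to suffice for gradient descent [Song and Yang, 2019].

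## 3 Preliminary

### 3.1 Problem setting

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y\in\mathbb R^n$. The predictions, the residual and the loss are

$$
f_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{0,w_r^\top x_i\},\qquad \Delta=f-y,\qquad \ell=\tfrac12\|\Delta\|^2 .
$$

We regard $W=(w_1,\dots,w_m)$ as a vector in $\mathbb R^{md}$. The initial weights $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r\in\{-1,1\}$ are independent. Only $W$ is trained.

A *Jacobian at $W$* is an $n\times md$ matrix $J$ with $(i,r)$ block $a_rg_{ir}x_i^\top/\sqrt m$. The gate $g_{ir}$ is $1$ if $w_r^\top x_i>0$, is $0$ if $w_r^\top x_i<0$, and is any number in $[0,1]$ otherwise. This includes the usual convention $g_{ir}=\mathbb I\{w_r^\top x_i\ge0\}$.

Almost surely the Jacobian $J_0$ at $W(0)$ is unique. Put

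$$
H(0)=J_0J_0^\top,\quad H^\infty=\mathbb E\,H(0),\quad \lambda_0=\lambda_{\min}(H^\infty),\quad \lambda_m=\lambda_{\max}(H^\infty)+\tfrac{\lambda_0}4 .
$$

As in Liu et al. [2024], we assume $\lambda_0>0$. This holds when no two inputs are parallel [Du et al., 2019, Theorem 3.1]. Note that $\lambda_0\le H^\infty_{11}=1/2$.

### 3.2 Continuous view of momentum methods

**High-resolution ODEs.** Fix $0\le s\le1/\lambda_m$ and set

$$
\gamma=\sqrt{\lambda_0/2},\qquad c=1+\gamma\sqrt s,\qquad \alpha=\gamma\sqrt s/2 .
$$

Since $\lambda_m\ge5\lambda_0/4$, we have $\gamma\sqrt s\le2/3$ and $c\le5/3$.

Away from the kinks, $\nabla\ell=J^\top\Delta$ and $\nabla^2\ell=J^\top J$. The weight dynamics studied by Liu et al. [2024] are therefore

$$
\ddot W+2\gamma\dot W+\theta J^\top J\dot W+cJ^\top\Delta=0,\qquad \dot W(0)=0, \tag{1}
$$

with $\theta=0$ for HB and $\theta=\sqrt s$ for NAG.

A *trajectory* is a $C^1$ curve $W(t)$, $t\ge0$, with locally absolutely continuous velocity $v=\dot W$, that satisfies (1) for almost every $t$ with some Jacobian $J=J(t)$ at $W(t)$. Our results hold for every trajectory. For completeness, Section A.4 shows that trajectories exist.

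**First-order form.** The residual $\Delta(t)$ is locally Lipschitz. The chain rule $\dot\Delta=Jv$ holds, for any choice of gates, unless some $w_r(t)^\top x_i$ vanishes with nonzero derivative. Such zeros are isolated, hence countable. Thus $z=(\sqrt c\,\Delta,v)$ is locally absolutely continuous, and almost everywhere

$$
\dot z=A(J)z,\qquad A(J)=\begin{pmatrix}0&\sqrt c\,J\\-\sqrt c\,J^\top&-2\gamma I-\theta J^\top J\end{pmatrix}. \tag{2}
$$

**Initialization.** Randomness enters only through the following lemma, proved in Section A.1.

**Lemma 1.** *Let $\delta,p\in(0,1)$, $D=\sqrt{3(n+\|y\|^2)/p}$ and $R=9D/\gamma$. Suppose that $m\ge 6^7n^3(n+\|y\|^2)/(\delta^6p^3\lambda_0^4)$. Then, with probability at least $1-p$:*

*(a) $\|\Delta(0)\|\le D$;*

*(b) $\|H(0)-H^\infty\|\le\delta\lambda_0$;*

*(c) $\|J-J_0\|\le\delta\gamma$ for every Jacobian $J$ at every $W$ with $\|W-W(0)\|\le R$.*

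## 4 Main results

### 4.1 Convergence analysis of HB and NAG

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, $0<p<1$ and*

$$
m\ge \frac{C\,n^3(n+\|y\|^2)}{\varepsilon^6p^3\lambda_0^4}.
$$

*With probability at least $1-p$, every trajectory satisfies, for all $t\ge0$,*

$$
\text{HB:}\quad \ell(t)\le3\,\ell(0)\,e^{-(2-\varepsilon)\gamma t},\qquad\qquad
\text{NAG:}\quad \ell(t)\le8\,\ell(0)\,e^{-(2-\varepsilon+4\alpha)\gamma t}.
$$

The case $\varepsilon=1$ contains both main theorems of Liu et al. [2024], including their constants. Their width condition uses the convention $|y_i|=O(1)$, inherited from Du et al. [2019] and Bu et al. [2021].

**Corollary 1** (Theorems 1 and 2 of Liu et al. [2024]). *Let $|y_i|=O(1)$ and $m=\Omega(n^6/(p^3\lambda_0^4))$. Put $\hat\ell(0)=\frac12\Delta(0)^\top H(0)\Delta(0)$. With probability at least $1-p$, for all $t\ge0$,*

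$$
\text{HB:}\quad \ell(t)\le\frac{6\hat\ell(0)}{\lambda_0}e^{-(2-\sqrt2)\gamma t},\qquad\qquad
\text{NAG:}\quad \ell(t)\le\frac{26\hat\ell(0)}{3\lambda_0}e^{-\rho^*_{NAG}(\alpha)\gamma t},
$$

*where $\rho^*_{NAG}(\alpha)=\frac12\big(4+3\alpha-\sqrt{8+16\alpha+9\alpha^2}\big)$.*

The proof of Theorem 1 has two steps.

1. While $J$ stays near $J_0$, the residual and the velocity decay exponentially.
2. The decay of the velocity keeps $W$ in the ball where $J$ is near $J_0$.

The first step is the next lemma, proved in Section A.2. From now on, let $K=3$ for HB and $K=8$ for NAG, and put

$$
\delta=\varepsilon/400,\qquad \rho=(2-\varepsilon)\gamma+\theta\lambda_0 .
$$

Since $\sqrt s\,\lambda_0=4\alpha\gamma$, the number $\rho$ is the exponent in Theorem 1 for either method.

**Lemma 2.** *Suppose that $\|H(0)-H^\infty\|\le\delta\lambda_0$, and that $\|J(t)-J_0\|\le\delta\gamma$ for almost every $t\in[0,T]$. Then, for all $t\in[0,T]$,*

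$$
\max\{c\|\Delta(t)\|^2,\ \|v(t)\|^2\}\le Kc\,\|\Delta(0)\|^2e^{-\rho t}.
$$

**Proof of Theorem 1.** Take $C=6^7\cdot400^6$ and work on the event of Lemma 1. Suppose that $\|W(t)-W(0)\|$ reaches $R$, and let $T$ be the first such time. Then Lemma 2 applies on $[0,T]$. Since $Kc\le16$ and $\rho\ge\gamma$,

$$
R\le\int_0^T\|v(t)\|\,dt\le\int_0^\infty4De^{-\gamma t/2}\,dt=\frac{8D}\gamma<R,
$$

a contradiction. Hence Lemma 2 applies for every $T$, and its bound on $\Delta$ is the theorem. ∎

**Proof of Corollary 1.** Take $\varepsilon=1$. The width is sufficient because $n^3(n+\|y\|^2)=O(n^4)$.

Both exponents in Theorem 1 are at least $\gamma$. On the other hand $2-\sqrt2<1$, and $\rho^*_{NAG}(\alpha)<1$ because $8+16\alpha+9\alpha^2>(2+3\alpha)^2$.

On the same event, Lemma 1(b) gives $\hat\ell(0)\ge0.99\,\lambda_0\ell(0)$. The constants follow from $3/0.99<6$ and $8/0.99<26/3$. ∎

**Remark 1.** The proof of Lemma 2 shows where the advantage of NAG comes from. A mode with kernel eigenvalue $h$ has friction $2\gamma+\theta h$. Every mode is underdamped, so its energy decays at a rate equal to its friction. The gradient correction therefore adds about $\sqrt s\,\lambda_0$ to the slowest rate.

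### 4.2 Acceleration of NAG over HB

Two upper bounds do not by themselves show that one method is faster. The following complement is not needed for Corollary 1. It is proved in Section A.3.

**Theorem 2.** *On the event used in Theorem 1, every HB trajectory with $\ell(0)>0$ satisfies*

$$
\limsup_{t\to\infty}\frac{\log\ell(t)}t\ge-(2+\varepsilon)\gamma .
$$

**Remark 2.** If $s>0$ and $\varepsilon<2\alpha$, then $2-\varepsilon+4\alpha>2+\varepsilon$. From the same initialization, NAG then has a strictly larger exponential rate than HB. This choice of $\varepsilon$ multiplies the required width by a factor of order $\alpha^{-6}$.

## 5 Conclusion and Future Work

One quadratic form in the residual and the weight velocity proves the convergence theorems of Liu et al. [2024], with better rates and a smaller width. Lemma 2 uses the network only through the chain rule and the two closeness assumptions. Extending the result to other architectures is therefore mainly a matter of replacing Lemma 1. Like the original theorems, our results concern the ODEs, and we do not address the separation of the discrete or stochastic methods.

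## A Supplementary materials

### A.1 Proof of Lemma 1

Let $\tau=p\delta^2\gamma^2/(6n)$, and let $N$ count the pairs $(i,r)$ with $|w_r(0)^\top x_i|\le\tau$. Then

$$
\mathbb E\|\Delta(0)\|^2\le n+\|y\|^2,\qquad \mathbb E\|H(0)-H^\infty\|_F^2\le n^2/m,\qquad \mathbb EN\le nm\tau .
$$

The first bound holds because each $f_i(W(0))$ has mean $0$ and variance $1/2$. The second holds because each entry of $H(0)$ averages $m$ independent variables bounded by $1$. The third holds because the standard normal density is below $1/2$.

By Markov's inequality, with probability at least $1-p$, none of the three quantities exceeds $3/p$ times its bound. This gives (a). It also gives (b), since $m\ge3n^2/(p\delta^2\lambda_0^2)$.

Now let $\|W-W(0)\|\le R$. At most $R^2/\tau^2$ neurons have moved by more than $\tau$. A gate of any other neuron can change only if its pair is counted by $N$. Hence

$$
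\|J-J_0\|_F^2=\frac1m\sum_{i,r}\big(g_{ir}-g_{ir}(0)\big)^2\le\frac{3n\tau}p+\frac{nR^2}{m\tau^2}.
$$

The first term equals $\delta^2\gamma^2/2$. The second is at most $\delta^2\gamma^2/2$ when $m\ge2nR^2/(\delta\gamma\tau)^2$, which is exactly the assumed width. This proves (c). ∎

### A.2 Proof of Lemma 2

**The frozen system.** Take a singular value decomposition $J_0=\sum_{j=1}^n\sqrt{h_j}\,u_je_j^\top$. By assumption, $(1-\delta)\lambda_0\le h_j\le\lambda_m$. Decompose $z$ orthogonally into

$$
\xi_j=\sqrt c\,u_j^\top\Delta,\qquad \eta_j=e_j^\top v,\qquad v_\perp=v-\sum_j\eta_je_j .
$$

With $\omega_j=\sqrt{ch_j}$ and $b_j=2\gamma+\theta h_j$, the system $\dot z=A(J_0)z$ reads

$$
\dot\xi_j=\omega_j\eta_j,\qquad \dot\eta_j=-\omega_j\xi_j-b_j\eta_j,\qquad \dot v_\perp=-2\gamma v_\perp .
$$

Define

$$
V_j=\xi_j^2+\eta_j^2+\frac{b_j}{\omega_j}\xi_j\eta_j,\qquad V=\sum_jV_j+\|v_\perp\|^2 .
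$$

Along the frozen system,

$$
\dot V_j=-2b_j\eta_j^2+\frac{b_j}{\omega_j}\big(\omega_j\eta_j^2-\omega_j\xi_j^2-b_j\xi_j\eta_j\big)=-b_jV_j . \tag{3}
$$

**Positivity.** Completing the square in either variable gives $V_j\ge q_j\max\{\xi_j^2,\eta_j^2\}$, where

$$
q_j=1-\frac{b_j^2}{4\omega_j^2}=\frac1c\Big(c-\gamma\theta-\frac{\gamma^2}{h_j}-\frac{\theta^2h_j}4\Big).
$$

Here $\gamma^2/h_j\le0.51$ and $\theta^2h_j\le1$. For HB this gives $q_j\ge0.49>1/3$. For NAG we have $c-\gamma\theta=1$, so $q_j\ge\frac35(1-0.51-0.25)>1/8$. In particular $b_j/\omega_j<2$. Therefore

$$
\max\{c\|\Delta\|^2,\|v\|^2\}\le KV,\qquad \tfrac1{16}\|z\|^2\le V\le2\|z\|^2 . \tag{4}
$$

Thus $V=z^\top Mz$ for a fixed symmetric matrix $M$ with $\|M\|\le2$.

**The true system.** Since $\|J-J_0\|\le\delta\gamma$ and $\theta\|J_0\|\le1$,

$$
\|A(J)-A(J_0)\|\le\sqrt c\,\delta\gamma+\theta\,(2\|J_0\|+\delta\gamma)\,\delta\gamma\le5\delta\gamma .
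$$

So the derivative of $V$ along (2) differs from its frozen value by at most

$$
2\|M\|\cdot5\delta\gamma\,\|z\|^2\le320\,\delta\gamma V. \tag{5}
$$

Because $\theta\lambda_0\le2\gamma$, the numbers $b_j$ and $4\gamma$ are all at least $2\gamma+\theta\lambda_0-2\delta\gamma$. By (3) and (5), almost everywhere on $[0,T]$,

$$
\dot V\le-\sum_jb_jV_j-4\gamma\|v_\perp\|^2+320\,\delta\gamma V\le-(2\gamma+\theta\lambda_0-322\,\delta\gamma)V\le-\rho V .
$$

The function $V$ is absolutely continuous, and $V(0)=c\|\Delta(0)\|^2$ because $v(0)=0$. Hence $V(t)\le c\|\Delta(0)\|^2e^{-\rho t}$, and (4) gives the lemma. ∎

### A.3 Proof of Theorem 2

By the proof of Theorem 1, the estimates of Section A.2 hold on $[0,\infty)$. For HB, every $b_j$ equals $2\gamma$. Put $U=\sum_jV_j-\|v_\perp\|^2$. The matrix of this form also has norm at most $2$, so the error bound (5) applies to it. Using $4-\varepsilon\ge2+\varepsilon$, we get

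$$
\dot U\ge-2\gamma\sum_jV_j+4\gamma\|v_\perp\|^2-\varepsilon\gamma V\ge-(2+\varepsilon)\gamma U .
$$

Consequently,

$$
2\|z(t)\|^2\ge U(t)\ge c\|\Delta(0)\|^2e^{-(2+\varepsilon)\gamma t}. \tag{6}
$$

If the theorem failed, we would have $\|\Delta(t)\|=O(e^{-\beta t})$ for some $\beta$ with $(1+\varepsilon/2)\gamma<\beta<2\gamma$. Equation (1) and $\|J\|\le\sqrt n$ would then give

$$
\|v(t)\|\le c\sqrt n\int_0^te^{-2\gamma(t-t')}\|\Delta(t')\|\,dt'=O(e^{-\beta t}).
$$

Hence $\|z(t)\|^2=O(e^{-2\beta t})$, contradicting (6). ∎

### A.4 Existence of trajectories

We use a standard existence theorem [Filippov, 1988, §7]. If $F$ is upper semicontinuous, has nonempty compact convex values and grows at most linearly, then $\dot X\in F(X)$ has a locally absolutely continuous solution on $[0,\infty)$ from every initial point.

Let $F(W,v)$ be the convex hull of the vectors $\big(v,\,-2\gamma v-J^\top(\theta Jv+c\Delta)\big)$, as $J$ ranges over the Jacobians at $W$. These Jacobians form a compact convex set, have norm at most $\sqrt n$, and depend on $W$ with closed graph. So the theorem applies.

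Along the resulting solution, $W$ is $C^1$. By the chain rule of Section 3.2, at almost every time all Jacobians give the same value of $Jv$. At such times the vector above is affine in $J$, so taking the convex hull adds nothing. The solution is therefore a trajectory of (1). ∎
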